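\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\RS}{\mathrm{RS}}
\allowdisplaybreaks

\title{Byzantine Servers That Know but Cannot Tell: What Does Symmetric Privacy Cost When the Leakage Only Has to Vanish?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study symmetric private information retrieval (SPIR) from $N$ servers, of which $U$ are unresponsive and $B$ are Byzantine. The Byzantine servers pool their data and try to pass undesired messages to the user or to an eavesdropper. Known schemes stop them by hiding the messages from any $B$ servers, which costs $B$ of the $N$ answers. We ask whether this is needed if the leakage only has to vanish as the number $K$ of messages grows. We assume independent uniform messages, a uniform index, a single retrieval, answers of fixed size, and zero-error decoding.

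Consider the basic setting, with $B$-private queries, no eavesdropper, and no separate requirement of storage security. For classical schemes and $N\geq U+9B/2$, exactly half of the cost is needed: the asymptotic capacity is $1-\frac{U+7B/2}{N}$, whereas zero leakage permits at most $1-\frac{U+4B}{N}$. We find the whole tradeoff between rate and leakage in this setting. If also $N\geq 7B$, quantum schemes have the same capacity when $U\geq B/2$, and gain at most $12B^2/N^2$ otherwise. In the optimal scheme, each server holds all but two messages' worth of the information in the database, yet only $O(\log^2K/K)$ symbols can be leaked.

Given enough servers, the scheme extends to $X$-secure storage, $T$-colluding servers, and dynamic eavesdroppers. In the classical and the super-dense coding regimes, it replaces the term $\max\{X,B\}$ in the best known zero-leakage rates by $X+B/2$. We do not prove optimality in this generality.
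\end{abstract}

\section{Introduction}

\subsection{Problem Introduction and Our Contributions}
Nomeir, Aytekin and Ulukus \cite{alliance} observed that Byzantine servers threaten the privacy of the database as well as the correctness of the retrieval. In place of their answers, they can send part of their storage to the user or to an eavesdropper. The quantum SPIR (QSPIR) schemes of \cite{alliance} prevent this by raising the storage security parameter from $X$ to $\max\{X,B\}$. In \cite{bspir}, the same authors improved the rates and showed that the asymptotic capacity of classical SPIR with $B$ such servers is $1-\frac{4B}{N}$. Of the $4B$ lost answers, $2B$ pay for error correction, $B$ for hiding the index, and $B$ for hiding the messages. With zero leakage, the messages do have to be hidden \cite[Remark~7]{bspir}.

However, the Byzantine servers can only speak through their answers, which are much shorter than their storage. This suggests a question: \emph{can we let them know the database, and only make sure that they cannot say anything useful about it in $B$ answers?}

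We show that we can, if the leakage is only required to tend to zero with the number of messages. The scheme multiplies each message by a random element of a small group, and adds one hidden shift to all the results. The masks of the servers remove the shift during the retrieval, at no download cost. The Byzantine servers can cancel the shift only by combining at least two stored messages. Such a combination carries the randomness of both messages, so each message needs only enough randomness to absorb \emph{half} of what the Byzantine servers can send. The cost of symmetric privacy falls from $B$ answers to $B/2$.

We then show that, in the setting of \cite{bspir} with $N\geq 9B/2$, no classical scheme does better, whether linear or not. The converse is an attack in which the Byzantine servers resample their queries twice and answer the resulting queries honestly. Thus the asymptotic capacity under vanishing leakage is $1-\frac{7B}{2N}$. For $N=9$ and $B=2$, the example of \cite{bspir}, it is $\frac29$ in place of $\frac19$. Section~\ref{sec:results} gives the versions with unresponsive servers, positive leakage, quantum answers, and eavesdroppers.

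\subsection{Related Work}
Private information retrieval (PIR) was introduced in \cite{chor}, and SPIR in \cite{gikm}. The capacity of SPIR is $1-\frac1N$ \cite{spir}. Byzantine servers were treated in \cite{btpir} for PIR and in \cite{wang} for SPIR. In \cite{wang}, where the adversary aims at corrupting the answers, the capacity is $1-\frac{2B+T}{N}$. Cross subspace alignment (CSA) for $X$-secure storage is due to \cite{csa}, and was extended to Byzantine and unresponsive servers in \cite{jiajafar}. Entanglement among the servers can double the rate \cite{songhayashi,nsumbox}, also in the presence of Byzantine and unresponsive servers \cite{lujafar}. Our retrieval and decoding steps are those of \cite{jiajafar,lujafar}, and the polynomial part of our masks is that of \cite{bspir}. To our knowledge, \cite{bspir} has the best rates against Byzantine servers that try to leak.

Leakage of the database was studied in \cite{guo,samy} for honest servers. There, the optimal download cost is continuous at zero leakage, so vanishing leakage brings no gain.

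Protecting stored data from an adversary who can export only a few symbols is a known theme in cryptography. The constructions of \cite{dziembowski,valiant} give the reader a secret key, and \cite{lrs} restricts the leakage functions. Our user has no key, and the leakage is an arbitrary function of all that the Byzantine servers hold. We borrow three ideas: encoding a message as a random element of a class \cite{wiretap}, deriving secrecy for high-entropy messages from a spectral bound \cite{dodissmith}, and handling quantum side information through a collision estimate \cite{fehr}. The converse uses a chain of conditional entropies like the one in \cite{braunstein}, and weak monotonicity as in the entropic proof of the quantum Singleton bound \cite{cerf}.

\section{Problem Formulation}
There are $N$ servers and $K\geq2$ messages $W=(W_1,\ldots,W_K)$, independent and uniform on $\F_q^L$. Logarithms and entropies are to base $q$, and $B\geq1$. The owner of the messages gives the $n$th server a finite-dimensional system $\mathcal{S}_n$. It contains the storage of that server, its own mask, and its part of any entangled state. The user and the eavesdropper share no randomness or entanglement with the servers.

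The user draws $\theta$ uniformly from $[K]$ and generates classical queries $Q=(Q_1,\ldots,Q_N)$ from finite alphabets, independently of the messages and of the systems of the servers. An honest server applies to $\mathcal{S}_n$ a quantum operation that depends on $Q_n$, and returns a system $\cA_n$ of fixed dimension $q^{D_n}$. The rate is
\begin{align}
R=\frac{L}{ND},\qquad D=\frac1N\sum_{n=1}^ND_n.
\end{align}
A scheme is \emph{classical} if these systems and operations are all classical.

An \emph{attack} consists of a set $\cB$ of at most $B$ servers and a joint quantum operation from $\mathcal{S}_{\cB}$ to $\cA_{\cB}$, which may depend on $Q_{\cB}$. The eavesdropper observes the uplinks in $\cE_1$ and the downlinks in $\cE_2$, where $|\cE_1|,|\cE_2|\leq E$. The two sets may differ, so this is the dynamic eavesdropper of \cite{alliance}, which includes the static one.

Under every attack, and for every set $\cU$ of at most $U$ missing answers, the user must recover $W_\theta$ with probability one by a measurement that depends on $(\theta,Q,\cU)$. We also require
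\begin{align}
I(W;\mathcal{S}_{\mathcal{X}})&=0, && |\mathcal{X}|\leq X, \label{eq:xsec}\\
I(\theta;Q_{\cT})&=0, && |\cT|\leq\max\{T,B\}, \label{eq:tpriv}\\
I(\theta;Q_{\cE_1},\cA_{\cE_2})&=0, && \text{under every attack}. \label{eq:epriv}
\end{align}
As in \cite{bspir}, the Byzantine servers count as colluding in \eqref{eq:tpriv}, because they pool their queries.

The \emph{leakage} of a scheme is
\begin{align}\label{eq:leak}
\Lambda=\sup\,\max\Big\{I(W_{[K]\setminus\theta};\cA_{[N]}\,|\,\theta,Q),\ I(W,\theta;Q_{\cE_1},\cA_{\cE_2})\Big\},
\end{align}
where the supremum is over all attacks and all $\cE_1,\cE_2$. The requirement in \cite{alliance,bspir} is $\Lambda=0$. For $\lambda\geq0$, consider the sequences of classical schemes with $K\to\infty$ and $\limsup\Lambda/(ND)\leq\lambda$, where $L$ and $q$ may depend on $K$ in any way. The asymptotic capacity $C(\lambda)$ is the supremum of their limiting rates. We define $C_Q(\lambda)$ in the same way for quantum schemes.

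\begin{remark}
The leakage \eqref{eq:leak} is an average over uniform messages and a uniform index, and it concerns one retrieval. We make no claim for servers that know $\theta$ in advance, or for storage that is reused without being encoded afresh.
\end{remark}

\section{Main Results}\label{sec:results}

\begin{theorem}\label{thm:ach}
Let $M=\max\{E+B,T\}$, suppose that $N>X+M+U+3B$, and fix a prime power $q\geq2N$. For all large $K$, there are schemes with $L=\Theta(\log^2K)$ and $\Lambda=O(\log^2K/K)$ whose rates tend, as $K\to\infty$, to
\begin{align}
R=\begin{cases}
\frac{N-X-M-U-5B/2}{N}, & \text{with a classical scheme},\\[1mm]
2\big(\frac{N-X-M-U-5B/2}{N}\big), & \text{with a quantum scheme, if } X+M\geq\frac N2.
\end{cases}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:cap}
Let $X=E=0$, $T\leq B$, and $N\geq U+\frac{9B}{2}$. Then, for every $\lambda\geq0$,
\begin{align}\label{eq:cap}
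C(\lambda)=1-\frac{U+3B}{N}-\frac12\max\Big\{\frac BN-\lambda,\,0\Big\}.
\end{align}
In particular, $C(0)=1-\frac{U+7B/2}{N}$.
\end{theorem}

\begin{theorem}\label{thm:quantum}
In the setting of Theorem~\ref{thm:cap}, suppose also that $N\geq7B$. If $U\geq\frac B2$, then $C_Q(\lambda)=C(\lambda)$. If $U<\frac B2$, then
\begin{align}
C(\lambda)\leq C_Q(\lambda)\leq C(\lambda)+\frac{12B^2}{N^2}.
\end{align}
\end{theorem}

\begin{remark}
The corresponding zero-leakage rates have the numerator $N-\max\{X,B\}-M-U-3B$ in \cite[Theorem~3]{alliance}, and $N-\max\{X,B\}-M-U-2B$ in \cite[Corollary~3]{bspir}. Theorem~\ref{thm:ach} exceeds both whenever $X<B/2$. For $N=12$, $T=6$, $E=2$, $B=1$ and $X=U=0$, the three quantum rates are $\frac13$, $\frac12$ and $\frac7{12}$.
\end{remark}

\begin{remark}
In the setting of Theorem~\ref{thm:cap}, every scheme with $\Lambda=0$ has $R\leq1-\frac{U+4B}{N}$; see Remark~\ref{rem:zero}. Thus the capacity jumps at zero leakage. The value $C(0)$ is the same whether $\Lambda$ or only $\Lambda/(ND)$ has to vanish, since Theorem~\ref{thm:ach} attains it with $\Lambda\to0$. For $U=0$ and $\lambda\geq B/N$, \eqref{eq:cap} gives the value of \cite{wang} with $T=B$.
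\end{remark}

\begin{remark}
We do not determine the capacity when $X>0$, $E>0$, $T>B$ or $N<U+9B/2$, or when $K$ is fixed. The exact quantum capacity is also left open when $U<B/2$ or $N<7B$.
\end{remark}

\section{Preliminaries}
We write matrices as $\mathtt{A}$ and column vectors as $\bm{a}$, and $t$ in a superscript denotes the transpose. Throughout,
\begin{align}
N'=N-U-2B.
\end{align}

\subsection{Quantum Information Theory}
We write $S$ for the von Neumann entropy and $I$ for the mutual information. We use the following standard facts \cite{nielsen}. Conditioning does not increase entropy, and $|S(\cA|\cA')|\leq\log\dim\cA$. A classical variable has nonnegative conditional entropy, and its mutual information with $\cA$ is at most $\log\dim\cA$. Any three disjoint systems satisfy weak monotonicity,
\begin{align}\label{eq:wm}
S(\cA|\cA')+S(\cA|\cA'')\geq0,
\end{align}
and this remains true if both terms are also conditioned on one classical variable. For independent classical variables $V_1,\ldots,V_K$,
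\begin{align}\label{eq:super}
\sum_{k}I(V_k;\cA)\leq I(V_1,\ldots,V_K;\cA).
\end{align}

Let $\cA$ have the state $\rho_v$ when $V=v$, let $\bar\rho=\Ex\rho_V$, and let $S(\cdot\|\cdot)$ be the relative entropy. Then $I(V;\cA)=\Ex\,S(\rho_V\|\bar\rho)\leq\Ex\,S(\rho_V\|\tau)$ for every state $\tau$. In particular, $I(V;\cA)\leq b$ if $\rho_v\leq q^b\tau$ for all $v$. Finally, the relative entropy is at most the sandwiched R\'enyi divergence of order two \cite{renyi}. That is, if the support of $\rho$ lies in that of $\sigma$, then
\begin{align}\label{eq:renyi}
S(\rho\|\sigma)\leq\log\big\|\sigma^{-1/4}\rho\,\sigma^{-1/4}\big\|^2,
\end{align}
where $\|\cdot\|$ is the Hilbert--Schmidt norm and inverses are taken on the support.

\subsection{$N$-Sum Box Abstraction}\label{sec:box}
We need one instance of the construction of \cite{nsumbox,lujafar}. Fix a nontrivial additive character $\chi$ of $\F_q$. The Pauli operators are $\mathsf{X}(a)|j\rangle=|j+a\rangle$ and $\mathsf{Z}(a)|j\rangle=\chi(aj)|j\rangle$. For distinct $\alpha_1,\ldots,\alpha_N\in\F_q$, let $\RS_d$ be the Reed--Solomon code of polynomials of degree less than $d$. Put $\nu=\lceil N/2\rceil$ and $u_n=\prod_{i\neq n}(\alpha_n-\alpha_i)^{-1}$. Scaling the $n$th coordinate by $u_n$ turns $\RS_{N-\nu}$ into the dual of $\RS_\nu$. Let $|\psi\rangle$ be the uniform superposition over $\RS_\nu$. Up to a phase, the state
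\begin{align}\label{eq:basis}
\Big(\bigotimes_{n=1}^N\mathsf{X}(x_n)\mathsf{Z}(u_ny_n)\Big)|\psi\rangle
\end{align}
depends only on the cosets $\bm{x}+\RS_\nu$ and $\bm{y}+\RS_{N-\nu}$. The $q^N$ pairs of cosets give an orthonormal basis.

\section{Achievable Scheme}\label{sec:scheme}
Let $P=X+M$ and $\ell=N'-P$. The hypothesis of Theorem~\ref{thm:ach} says that $\ell>B$. Each server sends $D$ dits or qudits. Put $\kappa=1$ for the classical scheme and $\kappa=2$ for the quantum scheme, and let
\begin{align}
m=\kappa\ell D,\qquad b=\kappa BD.
\end{align}
Here $m$ is the length of an encoded message, and $b$ will bound what the Byzantine servers can convey.

\subsection{Encoding the Messages}
We use public subgroups $\Gamma_1,\ldots,\Gamma_K$ of $GL_m(\F_q)$, each of order $\gamma$, with the following two properties for some constant $s$.
\begin{enumerate}
\item[(G1)] For every $\mathtt{M}\in\Gamma_k$ other than $\mathtt{I}$, the matrix $\mathtt{M}-\mathtt{I}$ is invertible.
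\item[(G2)] For $k\neq k'$, nonzero $\bm{x},\bm{x}'$, and any $\bm{y}$, the equation $\mathtt{M}\bm{x}+\mathtt{M}'\bm{x}'=\bm{y}$ has at most $q^s$ solutions $(\mathtt{M},\mathtt{M}')\in\Gamma_k\times\Gamma_{k'}$.
\end{enumerate}
Their existence, and the choice of $D$ and $\gamma$, are treated in Section~\ref{sec:achproof}. For Theorem~\ref{thm:ach}, we will have $\log\gamma\approx b/2$. Let
\begin{align}\label{eq:L}
L=\lfloor m-\log\gamma-2\log K\rfloor.
\end{align}

For each $k$, partition $\F_q^m$ into the orbits $\{\mathtt{M}^t\bm{v}:\mathtt{M}\in\Gamma_k\}$. By (G1), every nonzero orbit has $\gamma$ elements. Group the nonzero orbits into $q^L$ classes of equal size, leaving out fewer than $q^L$ orbits, and label the classes by $\F_q^L$. Counting the zero vector, at most $\gamma q^L\leq q^m/K^2$ vectors are left out.

The owner draws $\bm{V}_k$ uniformly from the class labeled $W_k$, independently for each $k$. The owner also draws one uniform shift $\bm{G}\in\F_q^m$, and sets
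\begin{align}
\tilde{\bm{V}}_k=\bm{V}_k+\bm{G},\qquad k\in[K].
\end{align}
We write $\bm{V}$ and $\tilde{\bm{V}}$ for the two $K$-tuples. Note that $\bm{V}_k$ determines $W_k$.

\subsection{Regime 1: Classical Answers}
Split each vector of $\F_q^m$ into $\ell$ blocks of length $\kappa D$, indexed by $j$. Choose distinct $\alpha_1,\ldots,\alpha_N,f_1,\ldots,f_\ell\in\F_q$. The storage and the mask of the $n$th server are
\begin{align}
\bm{S}_n(k,j)&=\tilde{\bm{V}}_{k,j}+\sum_{i=1}^X(f_j-\alpha_n)^i\bm{R}_{k,j,i},\label{eq:storage}\\
\hat{\bm{Z}}_n&=-\sum_{j=1}^\ell\frac{\bm{G}_j}{f_j-\alpha_n}+\sum_{i=0}^{P-1}\alpha_n^i\bm{Z}'_i,\label{eq:mask}
\end{align}
where all $\bm{R}_{k,j,i}$ and $\bm{Z}'_i$ are independent and uniform on $\F_q^{\kappa D}$. The user draws independent uniform $Z_{k,j,i}\in\F_q$ and sends
\begin{align}\label{eq:query}
Q_n(k,j)=\frac{\bm{1}\{k=\theta\}}{f_j-\alpha_n}+\sum_{i=0}^{M-1}\alpha_n^iZ_{k,j,i}.
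\end{align}
The honest answer is
\begin{align}
\bm{A}_n&=\sum_{k,j}Q_n(k,j)\bm{S}_n(k,j)+\hat{\bm{Z}}_n\label{eq:ans1}\\
&=\sum_{j=1}^\ell\frac{\bm{V}_{\theta,j}}{f_j-\alpha_n}+\sum_{i=0}^{P-1}\alpha_n^i(\bm{I}_i+\bm{Z}'_i).\label{eq:ans2}
\end{align}
Indeed, apart from the terms $\tilde{\bm{V}}_{\theta,j}/(f_j-\alpha_n)$, the sum in \eqref{eq:ans1} is a polynomial in $\alpha_n$ of degree less than $X+M$. Its coefficients $\bm{I}_i$ depend neither on $n$ nor on the $\bm{Z}'_i$. The first part of the mask removes the shift. We use $\bm{A}_n$ for the value \eqref{eq:ans1} even when the $n$th server is Byzantine.

\begin{remark}
When $X=0$, every server stores $\tilde{\bm{V}}$, which determines $W$ once $\bm{G}$ is given. Hence $I(W;\mathcal{S}_n)\geq KL-m$. With $\log\gamma\approx b/2<m/2$, this exceeds $(K-2)L$ for large $K$.
\end{remark}

\subsection{Regime 2: Quantum Answers, $X+M\geq\frac N2$}
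The storage, masks and queries are as above, with $\kappa=2$, so that $\bm{A}_n$ has $2D$ entries. The servers also share $D$ copies of $|\psi\rangle$. For $i\in[D]$, an honest server applies $\mathsf{X}(A_n(i))\,\mathsf{Z}(u_nA_n(D+i))$ to its qudit of the $i$th copy. It then sends its $D$ qudits.

\section{Decoding the Byzantine Errors}

\begin{lemma}\label{lem:decode}
In both regimes, the user recovers $W_\theta$ with probability one under every attack and with any $U$ answers missing.
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:ans2} by $\prod_j(f_j-\alpha_n)$ gives a polynomial in $\alpha_n$ of degree less than $\ell+P=N'$. Its values at $f_1,\ldots,f_\ell$ determine $\bm{V}_\theta$. So each entry of the answers, taken across the servers, is a word of a code of minimum distance $N-N'+1=U+2B+1$. This code corrects $B$ errors and $U$ erasures, which settles Regime~1.

In Regime~2, the user replaces the missing qudits by $|0\rangle$ and measures each copy in the basis \eqref{eq:basis}. Fix all classical variables. The measured state arises from the honest state by an operation on the qudits of $\cB\cup\cU$. Its Kraus operators are linear combinations of Pauli operators on those qudits. Hence every outcome of positive probability consists of the cosets of the honest words plus errors supported on $\cB\cup\cU$. Since $N-\nu\leq\nu\leq P$, choosing any representative of such a coset changes only the polynomial part of \eqref{eq:ans2}. The user decodes the representatives as in Regime~1.
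\end{proof}

\section{Proofs}

\subsection{Achievability}\label{sec:achproof}
We first construct the groups. Let $\phi$ be Euler's totient function.

\begin{lemma}\label{lem:divisor}
For every real $0\leq a\leq m-1$, the number $q^m-1$ has a divisor $\gamma$ with $a\leq\log\gamma\leq a+2\phi(m)$.
\end{lemma}

\begin{proof}
Write $q^m-1=\prod_{d|m}\Phi_d(q)$ with the cyclotomic polynomials $\Phi_d$. Each factor is a positive integer of size at most $(q+1)^{\phi(d)}\leq q^{2\phi(m)}$. Starting from $1$, multiply in one factor at a time, and stop once the product is at least $q^a$.
\end{proof}

\begin{lemma}\label{lem:groups}
Let $0<\eta<1$ and $s=\lceil11/\eta\rceil$. Suppose that $m\geq s$, $K\leq q^m$, $\gamma$ divides $q^m-1$, and $\gamma^2\leq q^{(1-\eta)m}$. Then there are groups of order $\gamma$ that satisfy (G1) and (G2).
\end{lemma}

\begin{proof}
Identify $\F_q^m$ with the field $\F_{q^m}$. Let $\Gamma$ be the subgroup of $\F_{q^m}^*$ of order $\gamma$, acting by multiplication. It satisfies (G1), and so do its conjugates. Put $\Gamma_k=\mathtt{P}_k\Gamma\mathtt{P}_k^{-1}$, where the $\mathtt{P}_k$ are independent and uniform on $GL_m(\F_q)$.

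For $k\neq k'$, the matrix $\mathtt{P}=\mathtt{P}_k^{-1}\mathtt{P}_{k'}$ is uniform. Multiply the equation in (G2) by $\mathtt{P}_k^{-1}$, and recall that $\Gamma$ acts freely on nonzero vectors. If (G2) fails for $k,k'$, then there are nonzero $\bm{w},\bm{w}'$ and some $\bm{z}$ such that $\mathtt{P}$ maps more than $q^s$ vectors of $\Gamma\bm{w}'$ into $\bm{z}-\Gamma\bm{w}$. Among these vectors, some $s$ are linearly independent.

Fix $\bm{w},\bm{w}',\bm{z}$. There are at most $\gamma^{2s}$ choices for the $s$ vectors and their images. Each choice has probability at most $\prod_{i=0}^{s-1}(q^m-q^i)^{-1}\leq(2q^{-m})^s$. Since $2\leq q^{\eta m/2}$, the total probability is at most
\begin{align}
(2\gamma^2q^{-m})^s\leq q^{-\eta ms/2}\leq q^{-11m/2}.
\end{align}
There are at most $K^2q^{3m}\leq q^{5m}$ choices of $k,k',\bm{w},\bm{w}',\bm{z}$. So (G2) holds with positive probability.
\end{proof}

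The next lemma is the source of the factor $\frac12$: the order $\gamma$ enters its bound squared.

\begin{lemma}\label{lem:tell}
Suppose that, given $(\bm{V},\bm{G})$, a system $\cY$ has the state $\rho_{\tilde{\bm{V}}}$. Suppose also that $\rho_{\bm{v}}\leq q^b\tau$ for all $\bm{v}\in(\F_q^m)^K$ and some state $\tau$. Then
\begin{align}
I(W;\cY)\leq\varepsilon:=\frac{K}{K-1}\log\Big(1+\frac{q^{b+s}}{\gamma^2}\Big).
\end{align}
\end{lemma}

\begin{proof}
First let $\bm{V}$ be uniform on all of $(\F_q^m)^K$, so that $\tilde{\bm{V}}$ is uniform too. Let $O$ be the tuple of the orbits of $\bm{V}_1,\ldots,\bm{V}_K$. Put $\bar\rho=\Ex\rho_{\tilde{\bm{V}}}$ and $\mathtt{F}(\bm{v})=\bar\rho^{-1/4}\rho_{\bm{v}}\bar\rho^{-1/4}$, and expand
\begin{align}
\mathtt{F}=\sum_{\bm{x}\in(\F_q^m)^K}\hat{\mathtt{F}}(\bm{x})\chi_{\bm{x}},\qquad\chi_{\bm{x}}(\bm{v})=\chi\Big(\sum_k\bm{x}_k^t\bm{v}_k\Big).
\end{align}
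The coefficient $\hat{\mathtt{F}}(\bm{0})=\bar\rho^{1/2}$ has norm one. By Parseval's identity,
\begin{align}\label{eq:parseval}
\sum_{\bm{x}}\|\hat{\mathtt{F}}(\bm{x})\|^2=\Ex\tr\big(\rho_{\tilde{\bm{V}}}\,\bar\rho^{-1/2}\rho_{\tilde{\bm{V}}}\,\bar\rho^{-1/2}\big)\leq q^b\tr\big(\tau\bar\rho^{-1/2}\bar\rho\,\bar\rho^{-1/2}\big)\leq q^b.
\end{align}

We now compute $\Ex[\mathtt{F}(\tilde{\bm{V}})|O]$. Averaging over $\bm{G}$ keeps only the frequencies in $\Sigma=\{\bm{x}:\sum_k\bm{x}_k=\bm{0}\}$. Averaging over $\bm{V}$ within $O$ then replaces $\chi_{\bm{x}}(\bm{V})$ by the mean of $\chi_{\bm{x}'}(\bm{V})$ over $\bm{x}'$ in the orbit $\Omega=\prod_k\Gamma_k\bm{x}_k$. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{align}
\Ex\big\|\Ex[\mathtt{F}(\tilde{\bm{V}})|O]\big\|^2
=\sum_\Omega\frac1{|\Omega|}\Big\|\sum_{\bm{x}\in\Omega\cap\Sigma}\hat{\mathtt{F}}(\bm{x})\Big\|^2
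\leq\sum_\Omega\frac{|\Omega\cap\Sigma|}{|\Omega|}\sum_{\bm{x}\in\Omega}\|\hat{\mathtt{F}}(\bm{x})\|^2.\label{eq:orbits}
\end{align}
The ratio $|\Omega\cap\Sigma|/|\Omega|$ is the probability that $\sum_k\mathtt{M}_k\bm{x}_k=\bm{0}$ for independent uniform $\mathtt{M}_k\in\Gamma_k$. It is zero if exactly one $\bm{x}_k$ is nonzero. If two of them are nonzero, fix the matrices at all other positions; then (G2) bounds the ratio by $q^s/\gamma^2$. The zero orbit contributes one to \eqref{eq:orbits}. So, by \eqref{eq:parseval}, the sum is at most $1+q^{b+s}/\gamma^2$. Now \eqref{eq:renyi} and Jensen's inequality give
\begin{align}
I(O;\cY)\leq\log\big(1+q^{b+s}/\gamma^2\big).
\end{align}

The actual distribution of $\bm{V}$ is the uniform one conditioned on the event $\mathcal{G}$ that no $\bm{V}_k$ is a left-out vector. This event is determined by $O$ and has probability at least $1-1/K$. Hence $I(O;\cY)\geq(1-1/K)\,I(O;\cY|\mathcal{G})$. Given $\mathcal{G}$, the messages are a function of $O$, and the lemma follows.
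\end{proof}

The user learns the whole vector $\bm{V}_\theta$, including its randomness. The next lemma shows that this costs little, because the Byzantine servers do not know which vector the user learns.

\begin{lemma}\label{lem:leak}
In both regimes, the scheme satisfies \eqref{eq:xsec}--\eqref{eq:epriv}, and $\Lambda\leq\varepsilon+b/K$.
\end{lemma}

\begin{proof}
By the invertibility of Vandermonde matrices, the storage and masks of any $X$ servers are uniform given $(\bm{V},\bm{G})$, and any $M$ queries are uniform given $\theta$. The entangled state is independent of everything else. This proves \eqref{eq:xsec} and \eqref{eq:tpriv}.

Fix an attack and the sets $\cE_1,\cE_2$. Since $P\geq M\geq E+B$, we can choose a set $\cP\supseteq\cB\cup\cE_2$ of $P$ servers. Let $\bm{R}$ collect the storage noise in \eqref{eq:storage}, and put
\begin{align}
F=(\bm{R},\,Q_{\cB\cup\cE_1},\,\bm{A}_{\cP}).
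\end{align}
The $\bm{Z}'_i$ in \eqref{eq:ans2} make $\bm{A}_{\cP}$ uniform given $(\bm{V},\bm{G},\bm{R},\theta,Q)$. Hence $(\bm{V},\bm{G})$ is independent of $(\theta,Q,F)$, and $\theta$ is independent of $F$.

The queries and the storage of the Byzantine servers are functions of $(\tilde{\bm{V}},F)$. By \eqref{eq:ans1}, so are their masks. Let $\cY$ consist of their output $\cA_{\cB}$ and, in Regime~2, the qudits of all other servers \emph{before} encoding. The state $\rho$ of $\cY$ then depends on the classical variables only through $(\tilde{\bm{V}},F)$.

Let $d=\dim\cA_{\cB}\leq q^{BD}$. In Regime~1, we have $\rho\leq d\,(\mathtt{I}/d)$. In Regime~2, the reduced state $\sigma$ of the other qudits is fixed. The average of $\rho$ under the $d^2$ Pauli operators on $\cA_{\cB}$ is $(\mathtt{I}/d)\otimes\sigma$, so $\rho\leq d^2\,(\mathtt{I}/d)\otimes\sigma$. In both regimes, $\rho\leq q^b\tau$ for a fixed state $\tau$. Using this bound and Lemma~\ref{lem:tell} for each value of $F$, we get
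\begin{align}\label{eq:two}
I(\bm{V};\cY|F)\leq b,\qquad I(W;\cY|F)\leq\varepsilon.
\end{align}

The view of the eavesdropper can be produced from $(F,\cY)$, and $\theta$ is independent of $(W,F,\cY)$. This proves \eqref{eq:epriv} and bounds the second term of \eqref{eq:leak} by $\varepsilon$.

By \eqref{eq:ans2}, $\bm{V}_\theta$ and $\bm{A}_{\cP}$ determine every $\bm{A}_n$. So the answers received by the user can be produced from $(\bm{V}_\theta,F,\cY)$. Therefore
\begin{align}
I(W_{[K]\setminus\theta};\cA_{[N]}|\theta,Q)
&\leq\frac1K\sum_kI(W_{[K]\setminus k};\cY|\bm{V}_k,F)\\
&\leq\frac1K\sum_kI(W,\bm{V}_k;\cY|F)\\
&=I(W;\cY|F)+\frac1K\sum_kI(\bm{V}_k;\cY|W,F)\\
&\leq I(W;\cY|F)+\frac1KI(\bm{V};\cY|W,F).
\end{align}
The last step is \eqref{eq:super}, as the $\bm{V}_k$ are independent given $(W,F)$. Since $W$ is a function of $\bm{V}$, \eqref{eq:two} bounds the last line by $\varepsilon+b/K$.
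\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach} and of the lower bounds in Theorems~\ref{thm:cap} and~\ref{thm:quantum}]
Take the longest product $2\cdot3\cdot5\cdots$ of consecutive primes that is at most $\log K$. Let $D$ be its least multiple that is at least $\log^2K$. Then $D=\Theta(\log^2K)$. Every fixed prime divides $m$ for large $K$, so $\phi(m)=o(m)$.

Apply Lemma~\ref{lem:divisor} with $a=b/2+\log K$. Then $2\log\gamma=b+o(m)$, and $b/m=B/\ell<1$. So Lemma~\ref{lem:groups} applies for large $K$ with $\eta=(1-B/\ell)/2$, and $s$ is a constant. By Lemma~\ref{lem:leak},
\begin{align}
\Lambda\leq2\log\big(1+q^s/K^2\big)+b/K=O(\log^2K/K).
\end{align}
By \eqref{eq:L}, $L=m-b/2-o(D)$, so the rate tends to $\kappa(\ell-B/2)/N$. With Lemma~\ref{lem:decode}, this proves Theorem~\ref{thm:ach}.

In the setting of Theorem~\ref{thm:cap}, take $\kappa=1$ and $P=M=B$, so that $\ell=N'-B>B$. Choose instead $a=\max\{B-\lambda N,0\}D/2$. The same lemmas give $\Lambda\leq\lambda ND+o(D)$ and $L=\ell D-a-o(D)$. Thus $C(\lambda)$ is at least the right side of \eqref{eq:cap}. Finally, $C_Q(\lambda)\geq C(\lambda)$, since classical schemes are a special case.
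\end{proof}

\subsection{Converse}
Consider any scheme with $N'\geq5B/2$. Each honest server acts on its own system. So we may give each server any query it can receive, even if these queries never occur together. The resulting answers have a well-defined joint state with $W$, and its marginal on a set of servers depends only on the queries of that set.

Let $\pi$ be a uniformly random ordering of the servers, and let $\cJ_j$ be the set of its first $j$ servers. For honest answers, define
\begin{align}
g(j)=S(\cA_{\cJ_j}|\pi,\theta,Q),\qquad h(j)=S(\cA_{\cJ_j}|W_\theta,\pi,\theta,Q),
\end{align}
and put $\Delta(j)=h(j+B)-h(j)$. Both $g$ and $h$ change by at most $D$ when $j$ increases by one. Since conditioning does not increase entropy, $h$ is concave and $\Delta$ is nonincreasing.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] $g(N')-h(N')=L$.
\item[(b)] $g(B)-h(B)\leq BD/K$.
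\item[(c)] $h(j)\leq h(N')$ for $j\leq N'$, if the scheme is classical or $j\leq U+2B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $(\theta,Q)$ and a set $\cJ$ of $N'$ servers. Split the other servers into sets $\cU,\cB_1,\cB_2$ of sizes $U,B,B$. Let $\rho^w$ be the state of the honest answers given $W_\theta=w$. Either $\cB_1$ or $\cB_2$ may send the maximally mixed state while $\cU$ is silent. So, for $w\neq w'$, zero-error decoding requires
\begin{align}
0=\tr\big[(\rho^w_{\cJ\cup\cB_2}\otimes\mathtt{I}_{\cB_1})(\rho^{w'}_{\cJ\cup\cB_1}\otimes\mathtt{I}_{\cB_2})\big]=\tr\big[\rho^w_{\cJ}\rho^{w'}_{\cJ}\big].
\end{align}
Thus $\cA_{\cJ}$ determines $W_\theta$.

(b) By \eqref{eq:tpriv}, $g(B)-h(B)=\frac1K\sum_kI(W_k;\cA_{\cJ_B}|\pi,Q_{\cJ_B})$. By \eqref{eq:super}, the sum is at most $BD$.

(c) For classical schemes, $h$ is nondecreasing. If $j\leq U+2B$, there is room for three disjoint random sets of sizes $N'-j$, $j$ and $j$. Then \eqref{eq:wm} gives $2(h(N')-h(j))\geq0$.
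\end{proof}

We now describe the attack. Fix $r\leq N-2B$, and let $\cB,\cT,\cR$ be consecutive segments of $\pi$ of sizes $B,B,r$. Let $(\theta_0,Q^0)$ be the index and the queries of the user. Draw two more pairs from the distribution of $(\theta,Q)$:
\begin{align}
(\theta_1,Q^1)\ \text{ conditioned on }\ Q^1_{\cB}=Q^0_{\cB},\qquad
(\theta_2,Q^2)\ \text{ conditioned on }\ Q^2_{\cT}=Q^1_{\cT}.
\end{align}
The servers in $\cB$ can do this sampling, since it needs only $Q^0_{\cB}$. They then answer $Q^2_{\cB}$ honestly.

Each of the three pairs has the distribution of $(\theta,Q)$ and is independent of $\pi$. By \eqref{eq:tpriv}, $\theta_2$ is uniform and independent of $(\pi,\theta_0,\theta_1)$. Write $\cA^i_{\cJ}$ for the honest answers of $\cJ$ to $Q^i$, so that
\begin{align}
\cA^0_{\cB}=\cA^1_{\cB},\qquad\cA^1_{\cT}=\cA^2_{\cT}.
\end{align}
From here on, all entropies are conditioned on $\pi$ and on the three pairs. No term involves both $\cA^0_{\cB}$ and $\cA^2_{\cB}$, so every term refers to a well-defined state. Put
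\begin{align}\label{eq:e}
e(r)=-S(\cA^1_{\cT}|\cA^2_{\cB},\cA^0_{\cR},W)-S(\cA^0_{\cB}|\cA^1_{\cT},\cA^0_{\cR},W).
\end{align}

\begin{lemma}\label{lem:key}
For every $r\leq N-2B$,
\begin{align}
g(B)+g(2B)\leq2h(2B)+\Delta(r)+e(r)+\Lambda+\frac{5BD}{K}.
\end{align}
\end{lemma}

\begin{proof}
Let $W'=(W_{\theta_0},W_{\theta_1})$, and let $\cA_{[N]}$ be the answers under the attack. They include $\cA^2_{\cB}$ and $\cA^0_{\cR}$, and they determine $W_{\theta_0}$. Hence
\begin{align}\label{eq:attack}
I(W_{\theta_2};\cA^2_{\cB},\cA^0_{\cR}|W')\leq I(W;\cA_{[N]}|W_{\theta_0})=I(W_{[K]\setminus\theta_0};\cA_{[N]})\leq\Lambda.
\end{align}
For the last step, fix $\pi$ and the coins used in the sampling. The two sampled pairs become functions of $Q^0_{\cB}$, so \eqref{eq:leak} applies. Then average over $\pi$ and the coins.

If $\theta_2\notin\{\theta_0,\theta_1\}$, then $W_{\theta_2}$ is independent of $W'$. The opposite event has probability at most $2/K$ for each $\pi$, and the answers of $\cB\cup\cT$ have average length $2BD$. Therefore
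\begin{align}
g(2B)-h(2B)&=I(W_{\theta_2};\cA^2_{\cB},\cA^1_{\cT})\\
&\leq I(W_{\theta_2};\cA^2_{\cB},\cA^1_{\cT},\cA^0_{\cR}|W')+\frac{4BD}K\\
&\leq\Lambda+I(W_{\theta_2};\cA^1_{\cT}|\cA^2_{\cB},\cA^0_{\cR},W')+\frac{4BD}K\label{eq:useattack}\\
&\leq\Lambda+S(\cA^1_{\cT}|\cA^0_{\cR},W')-S(\cA^1_{\cT}|\cA^2_{\cB},\cA^0_{\cR},W)+\frac{4BD}K,\label{eq:step1}
\end{align}
where \eqref{eq:useattack} uses the chain rule and \eqref{eq:attack}. Next, we pass from $\cR$ to $\cT$ through the answers that $\cB$ should have sent:
\begin{align}
S(\cA^1_{\cT}|\cA^0_{\cR},W')
&=S(\cA^0_{\cB}|\cA^0_{\cR},W')+S(\cA^1_{\cT}|\cA^0_{\cB},\cA^0_{\cR},W')-S(\cA^0_{\cB}|\cA^1_{\cT},\cA^0_{\cR},W')\nonumber\\
&\leq S(\cA^0_{\cB}|\cA^0_{\cR},W_{\theta_0})+S(\cA^1_{\cT}|\cA^1_{\cB},W_{\theta_1})-S(\cA^0_{\cB}|\cA^1_{\cT},\cA^0_{\cR},W).\label{eq:step2}
\end{align}
The first two terms of \eqref{eq:step2} equal $\Delta(r)$ and $h(2B)-h(B)$. Substituting into \eqref{eq:step1} and using Lemma~\ref{lem:basic}(b) gives the claim.
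\end{proof}

Quantum conditional entropies can be negative, so $e(r)$ needs a bound.

\begin{lemma}\label{lem:monogamy}
If the scheme is classical, or if $2r+3B\leq N$, then $e(r)\leq0$. In every case, $e(r)\leq2\Delta(N-2B-r)$.
\end{lemma}

\begin{proof}
The classical case is immediate. For the other claims, we treat the first term of \eqref{eq:e}. The second is handled in the same way, with $(\cB,\theta_0,Q^0)$ in place of $(\cT,\theta_1,Q^1)$.

Condition on $\cT$ and $Q^1_{\cT}$. Since $Q^1$ is independent of $\pi$, the set $\cB\cup\cR$ is then a uniform set of $B+r$ servers outside $\cT$. If $2(B+r)\leq N-B$, we can draw two disjoint sets that each have this distribution. Give each of them queries drawn from the conditional distribution of $(Q^2_{\cB},Q^0_{\cR})$ given that set. Apply \eqref{eq:wm} to $\cA^1_{\cT}$ and the answers of the two sets, and average. This gives $2S(\cA^1_{\cT}|\cA^2_{\cB},\cA^0_{\cR},W)\geq0$.

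For the last claim, let $\mathcal{O}$ be the set of the remaining $N-2B-r$ servers, and give them the queries $Q^1$. By \eqref{eq:wm},
\begin{align}
-S(\cA^1_{\cT}|\cA^2_{\cB},\cA^0_{\cR},W)\leq S(\cA^1_{\cT}|\cA^1_{\mathcal{O}},W)\leq S(\cA^1_{\cT}|\cA^1_{\mathcal{O}},W_{\theta_1}),
\end{align}
and the last term is $\Delta(N-2B-r)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:cap} and~\ref{thm:quantum}]
Lemma~\ref{lem:basic} gives, for classical and quantum schemes,
\begin{align}\label{eq:first}
L\leq g(N')-h(B)\leq(N'-B)D+\frac{BD}K.
\end{align}
Also, $2g(N')\leq g(B)+g(2B)+(2N'-3B)D$. So Lemma~\ref{lem:basic}(a) and Lemma~\ref{lem:key} give
\begin{align}\label{eq:second}
2L\leq(2N'-3B)D+\Lambda+\frac{5BD}K+\xi,
\end{align}
where
\begin{align}
\xi=\min_{r\leq N-2B}\big(\Delta(r)+e(r)\big)-2\big(h(N')-h(2B)\big).
\end{align}

Suppose that the scheme is classical, or that $N\geq7B$ and $U\geq B/2$. Take $r=2B$, so that $e(r)\leq0$ by Lemma~\ref{lem:monogamy}. By concavity and Lemma~\ref{lem:basic}(c),
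\begin{align}
\xi\leq h(2B)+h(3B)-2h(N')\leq h(\lfloor5B/2\rfloor)+h(\lceil5B/2\rceil)-2h(N')\leq0.
\end{align}
Divide \eqref{eq:first} by $ND$ and \eqref{eq:second} by $2ND$, and let $K\to\infty$. The limiting rate is at most
\begin{align}
\min\Big\{\frac{N'-B}N,\ \frac{N'-3B/2}N+\frac\lambda2\Big\},
\end{align}
which is the right side of \eqref{eq:cap}. This proves Theorem~\ref{thm:cap} and the first part of Theorem~\ref{thm:quantum}.

Now let $N\geq7B$ and $U<B/2$. Put $J=\lfloor N/B\rfloor-5$, so that $J\geq2$ and $J\geq N/(4B)$. Let $r_i=(i+2)B$ for $0\leq i<J$. Since $r_i+r_{J-1-i}=(J+3)B\leq N-2B$ and $\Delta$ is nonincreasing, Lemma~\ref{lem:monogamy} gives $e(r_i)\leq2\Delta(r_{J-1-i})$. The average over $i$ telescopes:
\begin{align}
\min_r\big(\Delta(r)+e(r)\big)\leq\frac3J\big(h((J+2)B)-h(2B)\big)\leq\frac3J\big(h(N')-h(2B)+2BD\big).
\end{align}
The second inequality holds because $0\leq N'-(J+2)B\leq2B$. By Lemma~\ref{lem:basic}(c), $h(N')\geq h(2B)$. As $3/J\leq2$, we get $\xi\leq6BD/J$. In \eqref{eq:second}, this adds at most $3B/(JN)\leq12B^2/N^2$ to the rate, which completes the proof.
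\end{proof}

\begin{remark}\label{rem:zero}
For comparison, we derive the zero-leakage bound, which is due to \cite{bspir} for classical schemes with $U=0$ and $K\to\infty$. Suppose that $\Lambda=0$. Fix disjoint sets $\cB,\cT$ of size $B$ and a pair $(\theta',Q')$ of positive probability. By \eqref{eq:tpriv}, some pair $(\theta,Q)$ of positive probability has $\theta\neq\theta'$ and $Q_{\cT}=Q'_{\cT}$. If $\cB$ always answers $Q'_{\cB}$, then a user with this pair receives the honest answers of $\cB\cup\cT$ to $Q'$. These answers must therefore be independent of $W_{\theta'}$. Hence $g(2B)=h(2B)$, and Lemma~\ref{lem:basic} gives $L\leq(N'-2B)D$, that is, $R\leq1-\frac{U+4B}N$. This attack has to guess the queries of $\cT$. Zero leakage forbids even such an unlikely success, whereas vanishing leakage does not.
\end{remark}

\end{document}
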